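# Sharp Dimension-Free Bias of Preconditioned Annealed Langevin Dynamics via Mode Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned annealed Langevin dynamics (ALD) samples a Gaussian mixture with Kullback–Leibler error $O(1/T)$ after time $T$, uniformly in the dimension. This known guarantee is the same for one mode as for a million. We determine how the error actually depends on the number of modes. Under explicit spectral conditions, the worst-case error over mixtures whose weights are at least $1/N$ has order

$$
\frac{N^2}{T^2}\log^2\!\Big(1+\frac{\sqrt T}{N}\Big),
$$

with matching upper and lower bounds, including the logarithm. The constants depend neither on the dimension nor on the positions of the modes. The upper bound follows from a maximum principle for the law of the log-likelihood ratio and needs no mixing between modes. The lower bound comes from a chain of $N$ equally weighted Gaussians along which ALD pumps probability. It holds for every smooth monotone schedule and every preconditioner that is not proportional to the smoothing covariance. In particular, the rate $1/T$ is optimal, and an equally weighted mixture needs order $\sqrt T$ modes to attain it.

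## 1 Introduction

Annealed Langevin dynamics (ALD) approaches a multimodal target through a family of smoothed versions of it [20]. At each moment the drift is the score of the current member of the family. The law of the process lags behind the family, so the output is biased even with exact scores and exact initialization. Guo, Tao and Chen [13] bounded this bias in terms of the action of the annealing path, with no isoperimetric assumption.

Baldassari, Garnier, Sølna and de Hoop [3] made such a bound uniform in the dimension. They consider a Gaussian mixture $\rho_\star^d$ with weights $w_i$ and covariance spectra $(\sigma_{ij})_j$, a smoothing spectrum $(\lambda_j)$, and a preconditioner spectrum $(\gamma_j)$. For a linear schedule of length $T$, they prove

$$
\mathrm{KL}\big(\rho_\star^d\,\|\,\rho_T^{\mathrm{ALD},d}\big)\le \frac1{16T}\sum_i w_i\sum_{j\le d}\frac{\lambda_j}{\gamma_j}\log\Big(1+\frac{\lambda_j}{\sigma_{ij}}\Big). \tag{1}
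$$

The right-hand side is an average of single-component quantities. It does not register how many modes there are or where they lie.

A one-dimensional example shows how much (1) can lose. For a single Gaussian, the variance of the process solves a linear ODE, and the bias is asymptotic to $(\lambda_1/\gamma_1)^2/(16T^2)$. This faster rate relies on relaxation to equilibrium. The relaxation time of a mixture can be exponential in the squared distance between its modes, so the example does not tell us which rate to expect for the targets that motivate annealing. We therefore ask:

*If the spectra are fixed and the modes may be placed anywhere, how does the bias of ALD depend on the number of modes?*

We answer this up to constant factors. For $N$ equally weighted modes, and more generally for weights at least $1/N$, the worst-case time needed to reach KL accuracy $\epsilon$ has order

$$
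\frac N{\sqrt\epsilon}\,\log\Big(1+\frac1{N\sqrt\epsilon}\Big).
$$

For bounded $N$, this improves almost quadratically on the time $1/\epsilon$ supplied by (1), however high the barriers are. The time then grows almost linearly in $N$ and saturates at order $1/\epsilon$ when $N\asymp\epsilon^{-1/2}$.

Section 2 fixes the setting. Section 3 states the sharp rate and an explicit upper bound, and Section 4 constructs the targets that attain it. Proofs are in the appendices.

### Related Work

The closest result is (1). Its authors have since extended it to an exponential-integrator discretization, again with an annealing term of order $1/T$ [4]. Bounds of the same order hold for general paths [13], for diffusion paths [10], and for the opposite direction of the KL divergence [17]. Better estimates are available when the intermediate laws satisfy a global functional inequality [6], or through adiabatic expansions under a spectral gap [2]. Such hypotheses cannot hold uniformly over the positions of the modes.

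Existing lower bounds concern geometric tempering [7] or the discovery of modes from a poor initialization [8]. Ours holds along the Gaussian-smoothing path with exact initialization. We know of no earlier result that determines the dependence of the bias on $N$, or that shows the rate in (1) to be optimal for a fixed design.

The proofs draw on several earlier ideas. Componentwise Poincaré inequalities and the smallest weight are central to the analysis of simulated tempering in [15], and mixing within modes is studied in [9]. Divergences can be recovered from the hockey-stick profile [19], a fact used for MCMC in [11]. Our comparison of such profiles is in the spirit of the comparison of concentration functions in symmetrization [5, 21]. The lower bound realizes the two-temperature mechanism of Feynman's ratchet [12, 18] inside ALD. Its Poincaré estimate uses the mean-difference method [16], and its barrier-crossing scales are those of Kramers [14].

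## 2 Problem Setting

We use the framework of [3]. Let $\mathcal H$ be a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. Fix positive sequences $(\sigma_j)$, $(\lambda_j)$ and $(\gamma_j)$, of which the first two are summable.

**Targets.** For an integer $N$, let $\mathcal M_N$ be the class of mixtures $\rho_\star=\sum_i w_i\,\mathcal N(m_i,\Sigma_i)$ with

$$
w_i\ge\frac1N,\qquad m_i\in\mathcal H,\qquad \Sigma_ie_j=\sigma_{ij}e_j,\qquad \sigma_j\le\sigma_{ij}\le2\sigma_j .
$$

Such a mixture has at most $N$ components, and its means are unrestricted. Its marginal on the first $d$ coordinates is denoted by $\rho_\star^d$.

**Dynamics.** A *schedule* is a nonincreasing $C^2$ function $\kappa$ on $[0,1]$ with $\kappa(0)=1$ and $\kappa(1)=0$. Its speed is $\alpha=-\kappa'$. The schedule may vanish on a final interval, which corresponds to finishing with ordinary Langevin dynamics. With $C^d=\operatorname{Diag}(\lambda_j)_{j\le d}$ and $\Gamma^d=\operatorname{Diag}(\gamma_j)_{j\le d}$, ALD is

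$$
dX_t=\Gamma^d\nabla\log\rho_t^d(X_t)\,dt+\sqrt{2\Gamma^d}\,dW_t,\qquad
\rho_t^d=\rho_\star^d*\mathcal N\big(0,\kappa(t/T)C^d\big),
$$

started from $X_0\sim\rho_0^d$. We write $\rho_T^{\mathrm{ALD},d}$ for the law of $X_T$ and

$$
\mathcal B^d_{\mathrm{ann}}(T)=\mathrm{KL}\big(\rho_\star^d\,\|\,\rho_T^{\mathrm{ALD},d}\big)
$$

for the annealing-induced bias. The three spectra and the schedule together form the *design*. Constants implied by $\lesssim$ and $\asymp$ depend only on the design.

**Assumption 2.1 (Spectral compatibility).**

$$
J:=\|\alpha\|_\infty^2\sum_{j\ge1}\frac{\lambda_j^2}{\gamma_j\sigma_j}<\infty,
\qquad
\tau:=\sup_{j\ge1}\frac{2\sigma_j+\lambda_j}{\gamma_j}<\infty .
$$

The first condition is the sufficient condition of [3]. The second says that each component, taken alone, relaxes in a dimension-free time. Both hold for the introductory example of [3], where $\sigma_j\propto j^{-2}$, $\lambda_j\propto j^{-2.7}$ and $\gamma_j=j^{-1.5}$. They also hold for the example $\sigma_j=\lambda_j=j^{-6}$, $\gamma_j=j^{-4}$ of [4], in which $\mathrm{KL}(\rho_\star^d\|\rho_0^d)$ diverges with $d$.

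Set $\theta_j=\lambda_j/\gamma_j$. Assumption 2.1 gives $\sum_j\theta_j^2\le\tau J$, so the sequence $(\theta_j)$ cannot be constant. Let $d_0$ be the first index with $\theta_{d_0}\ne\theta_1$.

**Whitened coordinates.** The map $x\mapsto(\Gamma^d)^{-1/2}x$ preserves KL and total variation, and we apply it from now on. Let $p_t=\sum_iw_ig_{i,t}$ be the density of the annealing path in these coordinates, and let $q_t$ be the density of the process. Here $g_{i,t}$ is Gaussian, with a mean that we still call $m_i$ and with covariance

$$
V_{i,t}=\operatorname{Diag}(\sigma_{ij}/\gamma_j)_{j\le d}+\kappa(t/T)\,\Theta\preceq\tau I,
\qquad \Theta=\operatorname{Diag}(\theta_j)_{j\le d}.
$$

The generator is $L_tf=p_t^{-1}\nabla\cdot(p_t\nabla f)$. We have $q_0=p_0$ and

$$
\partial_tq_t=\nabla\cdot\Big(p_t\nabla\frac{q_t}{p_t}\Big),\qquad
\partial_tg_{i,t}=-\frac1T\nabla\cdot(g_{i,t}b_{i,t}),\qquad
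b_{i,t}=\frac{\alpha(t/T)}2\,\Theta\nabla\log g_{i,t}. \tag{2}
$$

We write $\mathbb E_i$ for integration against $g_{i,t}$. A direct computation gives $\mathbb E_i|b_{i,t}|^2\le J/4$.

## 3 Annealing-Induced Bias

Define

$$
\Phi(N,T)=\frac NT\log\Big(1+\frac{\sqrt T}N\Big).
$$

This quantity never exceeds $T^{-1/2}$, and it has that order exactly when $N\gtrsim\sqrt T$.

**Theorem 3.1.** *Under Assumption 2.1 there is $T_0$, depending only on the design, such that for all $N\ge2$, $T\ge T_0$ and $d\ge d_0$,*

$$
\sup_{\rho_\star\in\mathcal M_N}\mathcal B_{\mathrm{ann}}^d(T)\asymp\Phi(N,T)^2,
\qquad
\sup_{\rho_\star\in\mathcal M_N}\mathrm{TV}\big(\rho_\star^d,\rho_T^{\mathrm{ALD},d}\big)\asymp\Phi(N,T).
$$

*Both lower bounds are attained by equally weighted mixtures.*

Let $T_\epsilon(N)$ be the least horizon beyond which $\mathcal B^d_{\mathrm{ann}}\le\epsilon$ for every $d$ and every target in $\mathcal M_N$.

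**Corollary 3.2.** *Under Assumption 2.1, for all sufficiently small $\epsilon$ and all $N\ge2$,*

$$
T_\epsilon(N)\asymp\frac N{\sqrt\epsilon}\log\Big(1+\frac1{N\sqrt\epsilon}\Big).
$$

The upper bounds come from the following explicit estimate.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $\rho_\star\in\mathcal M_N$, $d\ge1$ and $T>0$. Then $\mathcal B_{\mathrm{ann}}^d(T)\le J/(8T)$. Moreover, for every $r\ge1$ such that $A:=64\,rN\sqrt{\tau J}/T<1$,*

$$
\mathcal B_{\mathrm{ann}}^d(T)\le-\log(1-A^2)+\frac{12J}{T}\,e^{-r}. \tag{3}
$$

The first assertion is the known action bound, up to a factor of two. Inequality (3) says that this bound can be multiplied by $e^{-r}$ at an additive cost of order $(rN/T)^2$.

The proof, in Appendix A, follows the law of $U_t=\log(p_t/q_t)$ under $p_t$. Annealing can spread this law across a level $a$ at an appreciable rate only if $U_t$ is close to $a$ on half of some component. That requires mass at least $1/(2N)$ near $a$. We compare the law of $U_t$ with a Laplace-type law of width $A$. At a point of contact, there is too little mass near the level to hold half of any component, and the spreading is exponentially slow.

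Three remarks clarify the scope of the result.

- **Non-diagonal covariances.** The proof of Theorem 3.3 uses only $V_{i,t}\preceq\tau I$ and $\mathbb E_i|b_{i,t}|^2\le J/4$. It therefore applies to arbitrary positive-definite matrices, with $J=\|\alpha\|_\infty^2\max_i\operatorname{Tr}(C\Gamma^{-1}C\Sigma_i^{-1})$ and $\tau=\max_i\|\Gamma^{-1/2}(\Sigma_i+C)\Gamma^{-1/2}\|$.

- **No overlap is required.** The components may be arbitrarily far apart, and they may become mutually singular as $d\to\infty$.

- **The condition $\tau<\infty$ cannot simply be dropped.** Take one Gaussian with $\sigma_j=j^{-2}$, $\lambda_j=\gamma_j=j^{-4}$ and the linear schedule, so that $J<\infty$. The whitened excess variance $\varepsilon_j$ solves $\varepsilon_j'=-2\varepsilon_j/(j^2+\kappa)+1/T$ with $\varepsilon_j(0)=0$. Hence $\varepsilon_j(T)/j^2\gtrsim1/T$ for all $j\le\sqrt T$, and $\sup_d\mathcal B^d_{\mathrm{ann}}(T)\gtrsim T^{-3/2}$ for $T\ge1$.

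## 4 Sharpness via a Chain of Modes

The construction is guided by a physical picture. By (2), a diffusion with drift $\nabla\log p_t$ and noise covariance $2I-\alpha\Theta/T$ would follow the annealing path exactly. ALD is thus too hot by $\alpha\theta_j/(2T)$ in coordinate $j$. If two coordinates are overheated by different amounts, a barrier becomes easier to cross from the side that climbs it mainly in the hotter coordinate. We place many such barriers in series.

This section does not need Assumption 2.1. We assume only that $(\theta_j)$ is not constant, and we relabel the coordinates so that $\theta_1\ne\theta_2$. In every other coordinate $j$, all components of the target have mean zero and unwhitened variance $\sigma_j$. The first two coordinates then evolve autonomously. Marginalization decreases total variation, so it suffices to work in $\mathbb R^2$.

**Step 1 (covariances).** Take $N$ components of weight $1/N$. Set $\sigma_{i1}=\sigma_1$ for all $i$. Set $\sigma_{i2}=\sigma_2$ for odd $i$ and $\sigma_{i2}=2\sigma_2$ for even $i$. Fix $s_*\in(0,1)$ with $\alpha(s_*)>0$, and put $t_*=s_*T$ and $Q_i=V_{i,t_*}$. Then

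$$
Q_i=\operatorname{Diag}(\nu_1,\nu_2)\ \ (i\text{ odd}),\qquad
Q_i=\operatorname{Diag}(\nu_1,\varsigma\nu_2)\ \ (i\text{ even}),
$$

where $\nu_j=\sigma_j/\gamma_j+\kappa(s_*)\theta_j$ and $\varsigma=1+\sigma_2/(\gamma_2\nu_2)\in(1,2]$. Write $\|x\|_i^2=x^\top Q_i^{-1}x$.

**Step 2 (means).** Define $R>0$ by

$$
R\,e^{R^2/2}=T/N^2. \tag{4}
$$

Let $n_i=(\nu_1^{-1/2},\nu_2^{-1/2})$ for odd $i$ and $n_i=(\nu_1^{-1/2},0)$ for even $i$. Starting from $m_1=0$, set

$$
z_i=m_i+R\frac{Q_in_i}{\sqrt{n_i^\top Q_in_i}},\qquad
m_{i+1}=z_i+R\frac{Q_{i+1}n_i}{\sqrt{n_i^\top Q_{i+1}n_i}}. \tag{5}
$$

The ellipses $\{\|x-m_i\|_i\le R\}$ form a chain in which consecutive members touch at $z_i$, with normal $n_i$. The choice (4) makes the chain mix before time $t_*$ and freeze shortly afterwards.

Finally, define numbers $h_1,\dots,h_N$ by

$$
\sum_ih_i=0,\qquad
h_{i+1}-h_i=\begin{cases}\delta R^2,& i\text{ odd},\\ 0,& i\text{ even},\end{cases}
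\qquad
\delta=\frac{\alpha(s_*)(\varsigma-1)(\theta_2-\theta_1)}{8(1+\varsigma)}\ne0. \tag{6}
$$

The next result, proved in Appendix B, identifies the output of ALD to leading order.

**Proposition 4.1.** *There is $R_0$, depending only on the design, such that whenever $N\ge2$ and $R\ge R_0$,*

$$
\Big\|q_T-\frac1N\sum_{i=1}^N\Big(1-\frac{h_i}T\Big)g_{i,T}\Big\|_{L^1}\lesssim\frac{NR}T,
\qquad\text{whereas}\qquad
\|q_T-p_T\|_{L^1}\asymp\frac{NR^2}T .
$$

Thus ALD starts with the correct weights, follows a path whose weights never change, and ends with weights that are tilted along the chain.

**Corollary 4.2.** *If $(\theta_j)$ is not constant, the lower bounds of Theorem 3.1 hold for every schedule. In particular, for each large $T$, some equally weighted mixture of $O(\sqrt T)$ Gaussians has $\mathcal B_{\mathrm{ann}}^d(T)\gtrsim1/T$ for all $d\ge d_0$.*

For these designs, no bound that depends only on the spectra can improve the order in $T$ of (1).

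## 5 Discussion and Future Work

Spectral conditions remove the dependence of the annealing time on the dimension. We have shown that a dependence on the number of modes remains, and that the action bound describes its many-mode limit. Changing the fixed schedule, or spending a fixed fraction of the time at the final target, affects only the constants.

Theorem 3.1 is a worst-case statement, and the extremal target depends on $T$. Its two sides match in $N$, $T$ and $d$, but we have not matched their dependence on the spectra. We have also not determined the rate for $N$ components whose weights may be much smaller than $1/N$. In a fixed dimension one may choose $\Gamma^d\propto C^d$. Then $\delta=0$ and our lower bound does not apply, although Assumption 2.1 rules out making this choice in all dimensions at once.

We have worked in continuous time with exact scores and exact initialization. The score and discretization error bounds in [3, 4] grow with $T$. It would be useful to know how much the shorter horizon of Corollary 3.2 relaxes the accuracy they require.

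## Appendix A. Proofs of Section 3

For a fixed finite mixture in $\mathbb R^d$, the drift $\nabla\log p_t$ is smooth in $x$, is $C^2$ in $t$, and has linear growth. The diffusion therefore does not explode. By standard parabolic regularity, $q$ is positive and continuous on $[0,T]\times\mathbb R^d$ and solves (2) classically for $t>0$.

We integrate by parts using cutoffs $\eta_n(x)=\eta(x/n)\uparrow1$, where $\eta$ is smooth, compactly supported, radially nonincreasing and equal to $1$ near the origin. Then $\nabla\eta_n\to0$ uniformly, and $L_t\eta_n\to0$ in $L^1(p_t)$ uniformly in $t$. We also use the Gaussian Poincaré inequality [1]: if $V_{i,t}\preceq\tau I$, then $\operatorname{Var}_{g_{i,t}}(f)\le\tau\,\mathbb E_i|\nabla f|^2$.

**Lemma A.1.** *For every bounded, locally Lipschitz function $\chi$,*

$$
\mathbb E_i\big[|b_{i,t}|^2\chi^2\big]\le\frac J2\,\mathbb E_i\chi^2+\tau J\,\mathbb E_i|\nabla\chi|^2. \tag{7}
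$$

*If moreover $\chi\ge0$, and $\chi\le\mu$ with $g_{i,t}$-probability at least $1/2$, then*

$$
\mathbb E_i\big[|b_{i,t}|^2\chi^2\big]\le J\mu^2+3\tau J\,\mathbb E_i|\nabla\chi|^2. \tag{8}
$$

*Proof.* We may assume that $\mathbb E_i|\nabla\chi|^2<\infty$. Let $y=V_{i,t}^{-1/2}(x-m_i)$. After a rotation of $y$, we have $|b_{i,t}|^2=\sum_ja_jy_j^2$ with $a_j\ge0$ and $\sum_ja_j\le J/4$. Gaussian integration by parts gives

$$
\mathbb E_i[y_j^2\chi^2]=\mathbb E_i\chi^2+2\,\mathbb E_i[y_j\chi\,\partial_{y_j}\chi]
\le\mathbb E_i\chi^2+\tfrac12\mathbb E_i[y_j^2\chi^2]+2\tau\,\mathbb E_i|\nabla\chi|^2 .
$$

Rearranging and summing with weights $a_j$ proves (7).

The function $f=(\chi-\mu)_+$ vanishes with probability at least $1/2$, so $(\mathbb E_if)^2\le\frac12\mathbb E_if^2$. Hence $\mathbb E_if^2\le2\operatorname{Var}_{g_{i,t}}(f)\le2\tau\,\mathbb E_i|\nabla\chi|^2$. It follows that $\mathbb E_i\chi^2\le2\mu^2+4\tau\,\mathbb E_i|\nabla\chi|^2$. Substituting this in (7) proves (8). ∎

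### A.1 Proof of Theorem 3.3

**(1) A smoothed hockey-stick profile.** Let $\xi$ have density $\frac12e^{-|y|}$, and set

$$
\ell=\frac{\sqrt{\tau J}}T,\qquad
k(y)=\frac{e^{-|y|/\ell}}{2\ell},\qquad
G(y)=\mathbb E\big(1-e^{-(y+\ell\xi)}\big)_+ .
$$

The function $G$ increases from $0$ to $1$, and $G(y)+G'(y)=\mathbb P(y+\ell\xi>0)$. So $G$ is $C^2$ with bounded derivatives, and

$$
G''+G'=k. \tag{9}
$$

With $U_t=\log(p_t/q_t)$, define

$$
H(t,a)=\int G(U_t-a)\,p_t .
$$

Then $H(0,a)=G(-a)$. For every real $u$ we have $\int[G(u-a)-G(-a)]\,da=u$, and the integrand has the sign of $u$. Since $\int(U_T)_-\,p_T\le\int e^{-U_T}p_T=1$, Tonelli's theorem applied to the two signs gives

$$
\mathcal B^d_{\mathrm{ann}}(T)=\int_{\mathbb R}\big[H(T,a)-G(-a)\big]\,da. \tag{10}
$$

**(2) Evolution of the profile.** Fix $a$ and put $\Psi(v)=G(-\log v-a)$. By (9),

$$
v^2\Psi''(v)=k(-\log v-a),\qquad \Psi(v)-v\Psi'(v)=(G+G')(-\log v-a).
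$$

In particular, $\Psi$ is convex. Applying the chain rule and (2) to $p\,\Psi(q/p)$ yields

$$
\partial_t\big[p\,G(U-a)\big]=p\,L_t\big[G(U-a)\big]-p\,k(U-a)|\nabla U|^2+(G+G')(U-a)\,\partial_tp .
$$

Multiply by $\eta_n$ and integrate in space. The first term becomes $\int G(U-a)\,(L_t\eta_n)\,p=o(1)$. By (2) and (9), the last term becomes

$$
\frac1T\sum_iw_i\,\mathbb E_i\big[\eta_n\,k(U-a)\,\nabla U\cdot b_{i,t}\big]+o(1).
$$

Let $\chi=\sqrt{k(U-a)}$, so that $k(U-a)|\nabla U|^2=4\ell^2|\nabla\chi|^2$ almost everywhere. Use $\nabla U\cdot b_{i,t}/T\le\frac12|\nabla U|^2+|b_{i,t}|^2/(2T^2)$, integrate in time, and let $n\to\infty$ by monotone convergence. For $t_1<t_2$ we obtain

$$
H(t_2,a)-H(t_1,a)\le\int_{t_1}^{t_2}\sum_iw_i\,\mathbb E_i\Big[\frac{|b_{i,t}|^2\chi^2}{2T^2}-2\ell^2|\nabla\chi|^2\Big]dt. \tag{11}
$$

Dropping the negative term and integrating in $a$, with $\int\chi^2\,da=1$, gives $\mathcal B^d_{\mathrm{ann}}(T)\le J/(8T)$ by (10).

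To prove (3) we keep that term. Set

$$
\Delta=r\ell,\qquad \omega(y)=e^{-|y|/\Delta},\qquad M_i(t,a)=\mathbb E_i\,\omega(U_t-a).
$$

Note that $A=64N\Delta<1$ and $k=\omega^r/(2\ell)$. By Markov's inequality, $\chi^2\le(2M_i)^r/(2\ell)$ with $g_{i,t}$-probability at least $1/2$. We may therefore insert (8) in (11). The gradient terms have total coefficient $\frac32\ell^2-2\ell^2<0$, so

$$
H(t_2,a)-H(t_1,a)\le\int_{t_1}^{t_2}\Lambda(t,a)\,dt,
\qquad
\Lambda:=\frac J{4\ell T^2}\sum_iw_i(2M_i)^r. \tag{12}
$$

By dominated convergence, $H$ and $\Lambda$ are continuous in $(t,a)$.

**(3) A comparison profile.** Let $D=12Je^{-r}/T^2$, and let $B$ be a standard real Brownian motion independent of $\xi$. Define

$$
Y_t=A\xi-\log(1-A^2)+Dt+\sqrt{2D}\,B_t,
$$

$$
\bar H(t,a)=\mathbb E\,G(Y_t-a),\qquad \bar k_t(a)=\mathbb E\,k(Y_t-a).
$$

Itô's formula and (9) give $\partial_t\bar H=D\,\bar k_t$. The function $\bar k_t$ is the convolution of $e^{-|y|/A}/(2A)$ with a probability measure. Consequently,

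$$
0<\bar k_t(a)\le\frac1{2A},\qquad \bar k_t(a+y)\le e^{|y|/A}\,\bar k_t(a). \tag{13}
$$

Since $\mathbb Ee^{-Y_0}=1$ and $\Psi$ is convex, Jensen's inequality gives $\bar H(0,a)\ge G(-a)=H(0,a)$.

**(4) The maximum principle.** We claim that $Z:=H-\bar H$ is nonpositive. Both profiles are continuous and monotone in $a$, with limits $1$ at $-\infty$ and $0$ at $+\infty$. By Dini's theorem these limits are uniform in $t$. If the claim fails, $Z$ therefore attains a positive maximum at some point $(t_0,a_0)$, and $t_0>0$.

Put $\widetilde Z(y)=Z(t_0,a_0+y)-Z(t_0,a_0)$. Then $\widetilde Z\le0$ and $\widetilde Z(0)=0$. Away from the origin, $\omega''+\omega'\ge(\Delta^{-2}-\Delta^{-1})\,\omega\ge0$. Integration by parts on the two half-lines gives

$$
\int\omega\,(\widetilde Z''-\widetilde Z')\,dy=\int_{y\ne0}(\omega''+\omega')\,\widetilde Z\,dy\le0. \tag{14}
$$

By (9),

$$
(\widetilde Z''-\widetilde Z')(y)=\int k(U_{t_0}-a_0-y)\,p_{t_0}-\bar k_{t_0}(a_0+y).
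$$

Also $\omega*k\ge\omega\cdot\mathbb Ee^{-|\xi|/r}\ge\omega/2$. So (14) and (13) imply

$$
\sum_iw_iM_i(t_0,a_0)\le2\int\omega(y)\,\bar k_{t_0}(a_0+y)\,dy
\le8\Delta\,\bar k_{t_0}(a_0)\le\frac{4\Delta}A=\frac1{16N}. \tag{15}
$$

This is where the weights enter. Since $w_i\ge1/N$, inequality (15) forces $2M_i(t_0,a_0)\le1/8$ for *every* $i$. Hence $(2M_i)^r\le8^{1-r}\cdot2M_i$, and a second use of (15) gives

$$
\Lambda(t_0,a_0)\le\frac J{4\ell T^2}\,8^{1-r}\cdot16\Delta\,\bar k_{t_0}(a_0)
=\frac{32\,r\,8^{-r}J}{T^2}\,\bar k_{t_0}(a_0)<D\,\bar k_{t_0}(a_0).
$$

The last step uses $32r(e/8)^r\le4e<12$ for $r\ge1$.

By continuity, $\Lambda(t,a_0)<\partial_t\bar H(t,a_0)$ for $t$ near $t_0$. Then (12) gives $Z(t_0,a_0)<Z(t,a_0)$ for $t$ slightly smaller than $t_0$. This contradicts maximality and proves the claim.

Finally, (10) and $H\le\bar H$ yield

$$
\mathcal B^d_{\mathrm{ann}}(T)\le\int\big[\bar H(T,a)-G(-a)\big]\,da=\mathbb EY_T=-\log(1-A^2)+DT,
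$$

which is (3). ∎

### A.2 Proof of Theorem 3.1

If $N>\sqrt T$, then $\Phi^2\ge(\log2)^2/T$, and the bound $J/(8T)$ suffices.

If $N\le\sqrt T$, take $r=2\log(1+\sqrt T/N)>1$. Then $A=128\sqrt{\tau J}\,\Phi\le128\sqrt{\tau J/T}$, which is at most $1/2$ for large $T$. In addition, $e^{-r}/T\le N^2/T^2\le\Phi^2/(\log2)^2$. So (3) gives $\mathcal B^d_{\mathrm{ann}}(T)\lesssim\Phi^2$.

The lower bound in total variation is proved in Appendix B.4. Pinsker's inequality, $2\,\mathrm{TV}^2\le\mathrm{KL}$, gives the two remaining bounds. ∎

### A.3 Proof of Corollary 3.2

Let $y=1/(N\sqrt\epsilon)$ and $\widehat T=N^2y\log(1+y)$. Then

$$
\Phi(N,\widehat T)=\sqrt\epsilon\;\frac{\log\big(1+\sqrt{y\log(1+y)}\big)}{\log(1+y)}\asymp\sqrt\epsilon,
$$

because the fraction is positive and continuous in $y$, with limits $1$ at $0$ and $1/2$ at $\infty$.

The function $T\mapsto\sqrt T\,\Phi(N,T)$ is nonincreasing. For $K\ge1$, it follows that $\Phi(N,T)^2\lesssim\epsilon/K$ for all $T\ge K\widehat T$, and that $\Phi(N,\widehat T/K)^2\gtrsim K\epsilon$. Since $\widehat T$ increases with $N$, it tends to infinity as $\epsilon\to0$, uniformly in $N$. Theorem 3.1 with a large fixed $K$ now gives $\widehat T/K\le T_\epsilon(N)\le K\widehat T$. ∎

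## Appendix B. Proofs of Section 4

Throughout this appendix $d=2$ and $R\ge R_0\ge2$. The letters $c$ and $K$ denote positive constants that depend only on the design and may change from line to line. Lemma A.1 applies with $J$ and $\tau$ computed from these two coordinates. By (4), enlarging $R_0$ also makes $T$ large.

The proof has three parts. We first approximate the annealing velocity by an explicit gradient. We then bound the relaxation time of the chain before $t_*$. Finally, we combine the two estimates through the backward equation.

**Geometry.** For $x=z_i+y$, definition (5) gives

$$
\|x-m_i\|_i^2=R^2+\frac{2R\,n_i\cdot y}{\sqrt{n_i^\top Q_in_i}}+\|y\|_i^2,
\qquad
\|x-m_{i+1}\|_{i+1}^2=R^2-\frac{2R\,n_i\cdot y}{\sqrt{n_i^\top Q_{i+1}n_i}}+\|y\|_{i+1}^2 .
$$

The quantities under the square roots are $2$ and $1+\varsigma\le3$ for odd $i$, and both equal $1$ for even $i$. Put $\varrho_{il}(x)=\max\{\|x-m_i\|_i,\|x-m_l\|_l\}$. Then

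$$
\varrho_{i,i+1}(z_i+y)^2\ge R^2+R\,|n_i\cdot y|+c|y|^2. \tag{16}
$$

Each step in (5) increases the first coordinate of the mean by at least $(2^{-1/2}+3^{-1/2})R\sqrt{\nu_1}\ge\frac54R\sqrt{\nu_1}$. Since $\|x\|_i\ge|x_1|/\sqrt{\nu_1}$ for all $i$,

$$
\varrho_{il}(x)\ge\tfrac58R\,|i-l|. \tag{17}
$$

By (16) and (17), the open ellipses $O_i=\{\|x-m_i\|_i<R\}$ are pairwise disjoint.

**Time dependence.** Set $\zeta=R^2(t/T-s_*)$. Let $\beta_t^-$ and $\beta_t^+$ be the best constants such that

$$
\beta_t^-\|x\|_i^2\le x^\top V_{i,t}^{-1}x\le\beta_t^+\|x\|_i^2\qquad\text{for all }i\text{ and }x.
$$

Both are $\asymp1$, as are the normalizing constants of the $g_{i,t}$. Because $\kappa$ is monotone and $\kappa'(s_*)<0$, we have $|\kappa(s)-\kappa(s_*)|\asymp|s-s_*|$ on $[0,1]$. Also $V_{i,t}=Q_i+(\kappa(t/T)-\kappa(s_*))\Theta$ with $\Theta\succ0$. Therefore

$$
\begin{aligned}
&R^2(\beta_t^--1)\ge c\zeta &&(\zeta\ge0),\\
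&-K|\zeta|\le R^2(\beta_t^--1)\le R^2(\beta_t^+-1)\le-c|\zeta| &&(\zeta\le0).
\end{aligned}
\tag{18}
$$

### B.1 An Approximate Potential for the Velocity

Let $\pi_i=g_{i,t}/(Np_t)$ be the responsibilities, and let $b_t=\sum_i\pi_ib_{i,t}$. Then $\partial_tp_t=-T^{-1}\nabla\cdot(p_tb_t)$. Each $b_{i,t}$ is the gradient of

$$
\phi_{i,t}(x)=-\frac{\alpha(t/T)}4\,(x-m_i)^\top\Theta V_{i,t}^{-1}(x-m_i).
$$

For $l\in\{i,i+1\}$, definition (5) gives

$$
\phi_{l,t_*}(z_i)=-\frac{\alpha(s_*)R^2}4\cdot\frac{n_i^\top Q_l\Theta n_i}{n_i^\top Q_ln_i}.
$$

For even $i$, the last fraction equals $\theta_1$ for both values of $l$. For odd $i$, it equals $(\theta_1+\theta_2)/2$ when $l=i$ and $(\theta_1+\varsigma\theta_2)/(1+\varsigma)$ when $l=i+1$. The numbers in (6) are thus exactly those for which

$$
\phi_{i,t_*}(z_i)+h_i=\phi_{i+1,t_*}(z_i)+h_{i+1}. \tag{19}
$$

Since $h_i=\delta R^2\lfloor i/2\rfloor+\text{const}$ and $N\ge2$,

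$$
\frac1N\sum_i|h_i|\asymp\max_i|h_i|\asymp NR^2. \tag{20}
$$

Define $\psi_t=\sum_i\pi_i\,(\phi_{i,t}+h_i)$.

**Lemma B.1.** *For all $t\in[0,T]$,*

$$
\int|\nabla\psi_t-b_t|^2\,p_t\lesssim\frac{N^2R^4}T\times
\begin{cases}e^{-c\zeta},&\zeta\ge0,\\ e^{K|\zeta|},&\zeta\le0.\end{cases}
$$

*Proof.* Write $S_i=\nabla\log g_{i,t}$ and $D_{il}=\phi_{i,t}+h_i-\phi_{l,t}-h_l$. Since $\nabla\pi_i=\pi_i\sum_l\pi_l(S_i-S_l)$,

$$
\nabla\psi_t-b_t=\sum_{i<l}\pi_i\pi_l\,(S_i-S_l)\,D_{il}.
$$

We have $\sum_{i<l}\pi_i\pi_l\le1$ and $\pi_i\pi_lp_t\le N^{-1}\min\{g_{i,t},g_{l,t}\}$. By Cauchy–Schwarz,

$$
\int|\nabla\psi_t-b_t|^2p_t\lesssim\frac1N\sum_{i<l}I_{il},
\qquad
I_{il}=\int|S_i-S_l|^2D_{il}^2\,e^{-\beta_t^-\varrho_{il}^2/2}\,dx .
$$

Suppose first that $l=i+1$, and write $x=z_i+y$. Then $|S_i-S_l|\lesssim R+|y|$. By (19), $D_{il}$ vanishes at $(t_*,z_i)$. Its time derivative at $z_i$ is $O(R^2/T)$, because $\kappa\in C^2$. Hence $|D_{il}|\lesssim|\zeta|+R|y|+|y|^2$. With (16), this gives

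$$
I_{i,i+1}\lesssim R^4(1+\zeta^2)\,e^{-\beta_t^-R^2/2}\int(1+|y|)^6e^{-cR|n_i\cdot y|-c|y|^2}dy
\lesssim R^3(1+\zeta^2)\,e^{-\beta_t^-R^2/2}.
$$

Now suppose that $l\ge i+2$. Then $|S_i-S_l|\lesssim\varrho_{il}$, and (17) gives $|D_{il}|\lesssim\varrho_{il}^2+R^2(l-i)\lesssim\varrho_{il}^2$. Split the exponent using $\frac12=\frac25+\frac1{10}$ and apply (17) to the first part:

$$
I_{il}\lesssim e^{-\frac5{32}\beta_t^-R^2(l-i)^2}\int\varrho_{il}^6\,e^{-\beta_t^-\varrho_{il}^2/10}\,dx
\lesssim e^{-\frac5{32}\beta_t^-R^2(l-i)^2}.
$$

The last integral is bounded because its integrand is $\lesssim e^{-c|x-m_i|^2}$. Since $4\cdot\frac5{32}>\frac12$, the sum over $l\ge i+2$ is $\lesssim e^{-\beta_t^-R^2/2}$.

Altogether, $\int|\nabla\psi_t-b_t|^2p_t\lesssim R^3(1+\zeta^2)e^{-\beta_t^-R^2/2}$. The lemma follows from (18) and the identity $R^3e^{-R^2/2}=N^2R^4/T$, after absorbing $1+\zeta^2$ into the exponentials. ∎

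### B.2 Relaxation before Freezing

**Lemma B.2.** *For $t\le t_*$ and every bounded $C^1$ function $f$,*

$$
\operatorname{Var}_{p_t}(f)\le P_t\int|\nabla f|^2p_t,\qquad P_t=K\,\frac T{R^2}\,e^{-c|\zeta|}.
$$

*Proof.* Write $\beta=\beta_t^+$, and fix $i<N$ and $l\in\{i,i+1\}$. The set $\Omega=\{y:|y|\le1,\ |n_i\cdot y|\le1/R\}$ has area $\gtrsim1/R$. Let $x(s)=m_l+s(z_i-m_l)$ for $s\in[0,1]$. For $y\in\Omega$ we have $\|x(s)+y-m_l\|_l^2\le s^2R^2+K$. Thus $g_{l,t}\gtrsim e^{-\beta s^2R^2/2}$ on $x(s)+\Omega$, and for every function $u$,

$$
\frac1{|\Omega|}\int_{x(s)+\Omega}|u|\lesssim R^{1/2}e^{\beta s^2R^2/4}\,\|u\|_{L^2(g_{l,t})}.
$$

We use this inequality twice. At $s=0$ we apply it to $u=f-\mathbb E_lf$, together with the Gaussian Poincaré inequality. Along the segment, which has length $\lesssim R$, we apply it to $u=|\nabla f|$. Since $\int_0^1e^{\beta s^2R^2/4}ds\lesssim R^{-2}e^{\beta R^2/4}$, we obtain

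$$
\Big|\mathbb E_lf-\frac1{|\Omega|}\int_{z_i+\Omega}f\Big|
\lesssim\big(R^{1/2}+R^{-1/2}e^{\beta R^2/4}\big)\|\nabla f\|_{L^2(g_{l,t})}
\lesssim R^{-1/2}e^{\beta R^2/4}\|\nabla f\|_{L^2(g_{l,t})}.
$$

Summing along the chain and using Cauchy–Schwarz gives

$$
\max_{i,l}|\mathbb E_if-\mathbb E_lf|\lesssim NR^{-1/2}e^{\beta R^2/4}\,\|\nabla f\|_{L^2(p_t)}.
$$

The average variance within components is $\lesssim\|\nabla f\|_{L^2(p_t)}^2$. By the law of total variance, the Poincaré constant of $p_t$ is therefore $\lesssim N^2R^{-1}e^{\beta R^2/2}$. Now use (18) and the identity $N^2R^{-1}e^{R^2/2}=T/R^2$. ∎

### B.3 Proof of Proposition 4.1

Let $F\in C_c^\infty(\mathbb R^2)$ with $|F|\le1$, and put $f_t(x)=\mathbb E[F(X_T)\mid X_t=x]$. Then $|f_t|\le1$, the function $f$ is continuous up to time $T$, and $\partial_tf_t=-L_tf_t$ holds classically for $t<T$. Set

$$
\bar f_t=\int f_t\,p_t,\qquad \mathcal V(t)=\operatorname{Var}_{p_t}(f_t)\le1,\qquad \mathcal E(t)=\int|\nabla f_t|^2p_t .
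$$

**(1) Energy estimates.** We have $\partial_t(f^2)=-L_t(f^2)+2|\nabla f|^2$. Testing this identity against $\eta_np_t$ and using Young's inequality, as for (11), shows that $\int_0^T\mathcal E<\infty$. We may then remove the cutoffs and obtain, in integrated form,

$$
\bar f_t'=\frac1T\int\nabla f_t\cdot b_t\,p_t,
\qquad
\mathcal V'=2\mathcal E+\frac2T\int(f_t-\bar f_t)\,\nabla f_t\cdot b_t\,p_t. \tag{21}
$$

Jensen's inequality and (7) give $\int|b_t|^2(f_t-\bar f_t)^2p_t\lesssim\mathcal V+\mathcal E$. For large $T$ it follows that

$$
\mathcal V'\ge\tfrac32\mathcal E-K\mathcal V/T^2,
\qquad\text{and hence}\qquad
\int_0^T\mathcal E\le1 .
$$

For $t\le t_*$, Lemma B.2 gives $\mathcal V\lesssim T\mathcal E$. So on this interval, again for large $T$, we have $\mathcal V'\ge\mathcal E\ge\mathcal V/P_t$. Since $dt=TR^{-2}d\zeta$, integration from $t$ to $t_*$ yields

$$
\int_0^t\mathcal E\le\mathcal V(t)\le\exp\Big(-c\int_0^{|\zeta|}e^{cu}\,du\Big)\le e^{-c\zeta^2}
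\qquad(t\le t_*). \tag{22}
$$

**(2) Replacing the velocity by a gradient.** Because $q_0=p_0$, we have $\bar f_0=\int Fq_T$. Hence (21) gives

$$
T\int F\,(p_T-q_T)=\int_0^T\!\!\int\nabla f_t\cdot\nabla\psi_t\,p_t\,dt+\int_0^T\!\!\int\nabla f_t\cdot(b_t-\nabla\psi_t)\,p_t\,dt. \tag{23}
$$

Split the last integral into the time intervals on which $\zeta$ lies between consecutive integers. Each has length at most $T/R^2$. On each interval, apply Cauchy–Schwarz and Lemma B.1. Bound the energy by $1$ when $\zeta\ge0$ and by (22) when $\zeta\le0$. The absolute value of the last integral is then

$$
\lesssim NR\Big(\sum_{n\ge0}e^{-cn}+\sum_{n\ge1}e^{Kn-c(n-1)^2}\Big)\lesssim NR. \tag{24}
$$

**(3) The gradient term.** The functions $\psi_t$ and $\nabla\psi_t$ have polynomial growth, and $\int_0^T\mathcal E<\infty$. We may therefore integrate by parts with cutoffs and use the backward equation:

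$$
\int_0^T\!\!\int\nabla f_t\cdot\nabla\psi_t\,p_t\,dt
=\Big[\int f_t\,\psi_tp_t\Big]_0^T-\int_0^T\!\!\int f_t\,\partial_t(\psi_tp_t)\,dt .
$$

Here $\psi_tp_t=N^{-1}\sum_i(\phi_{i,t}+h_i)\,g_{i,t}$. The terms containing $\phi_{i,t}$ contribute $O(1)$, because $\|\phi_{i,t}g_{i,t}\|_{L^1}\lesssim1$ and $\|\partial_t(\phi_{i,t}g_{i,t})\|_{L^1}\lesssim1/T$. Three terms contain the $h_i$.

- The boundary term at time $T$ is $N^{-1}\sum_ih_i\int Fg_{i,T}$.

- In the boundary term at time $0$, we may replace $f_0$ by $f_0-\bar f_0$, since $\sum_ih_i=0$. By (20) and (22), this term is $\lesssim NR^2\sqrt{\mathcal V(0)}\lesssim NR^2e^{-cR^4}\lesssim N$ in absolute value.

- By (2), (20) and $T\ge e^{R^2/2}$, the time integral satisfies

$$
\Big|\frac1{NT}\int_0^T\sum_ih_i\,\mathbb E_i[\nabla f_t\cdot b_{i,t}]\,dt\Big|
\lesssim\frac{NR^2}T\int_0^T\sqrt{\mathcal E}\,dt\le\frac{NR^2}{\sqrt T}\lesssim N .
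$$

Combining these estimates with (23) and (24), and taking the supremum over $F$, we obtain

$$
\Big\|T(p_T-q_T)-\frac1N\sum_ih_ig_{i,T}\Big\|_{L^1}\lesssim NR. \tag{25}
$$

This is the first assertion.

**(4) Size of the leading term.** Since $V_{i,T}\preceq Q_i$, the density $g_{i,T}$ puts mass at most $e^{-R^2/2}\le1/4$ outside $O_i$. The ellipses are disjoint, so $\sum_i\operatorname{sign}(h_i)\mathbf 1_{O_i}$ is bounded by $1$ in absolute value. Testing against this function gives

$$
\frac1{2N}\sum_i|h_i|\le\Big\|\frac1N\sum_ih_ig_{i,T}\Big\|_{L^1}\le\frac1N\sum_i|h_i| .
$$

By (20), the middle quantity is $\asymp NR^2$. It dominates the error in (25) once $R_0$ is large enough, which proves the second assertion. ∎

### B.4 Proof of Corollary 4.2

Choose $K_0\ge2$ so that $\sqrt T/N\ge K_0$ implies $R\ge R_0$ in (4).

If $2\le N\le\sqrt T/K_0$, then $R^2\ge\log(T/N^2)\ge\log(1+\sqrt T/N)$. Proposition 4.1 gives $\mathrm{TV}\gtrsim NR^2/T\ge\Phi(N,T)$.

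If $N>\sqrt T/K_0$, use the chain with $N'=\lfloor\sqrt T/K_0\rfloor$ components. For large $T$ we have $N'\ge2$, and this chain belongs to $\mathcal M_{N'}\subset\mathcal M_N$. It satisfies $\mathrm{TV}\gtrsim N'/T\gtrsim T^{-1/2}\ge\Phi(N,T)$.

In both cases the bound passes from the two chosen coordinates to every $d\ge d_0$, and Pinsker's inequality gives the corresponding bound in KL. ∎
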